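# Bottleneck Structure in Deep Networks: A Proof by Gram–Schmidt

Claude

*Autonomous unpublished manuscript*

## Abstract

Jacot [Jac23b] proved that a depth $L$ network with squared parameter norm $kL+O(1)$, whose Jacobian at some point is a given rank $k$ matrix, has a bottleneck. Almost all of its weight matrices lie within $O(L^{-1/2})$ of a rank $k$ partial isometry. If the network is also balanced and has an $O(L)$ neural tangent kernel (NTK), almost all of its hidden representations are nearly $k$-dimensional. We give a simpler proof. We backpropagate $k$ output directions and orthonormalize them at each layer. The bound $\log t\le t-1$ then gives one telescoping inequality, whose full sum controls the weights and whose partial sums control the activations. No inequality on the singular values of a product is needed. The constants of both theorems are preserved, and for the ReLU the proof also shows that consecutive layers are aligned.

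## 1 Introduction

The representation cost $R(f;L)$ is the least value of $\|\theta\|^2$ over depth $L$ networks that compute $f$. Jacot [Jac23a, Jac23b] studied its large depth expansion $LR^{(0)}(f)+R^{(1)}(f)+\cdots$, in which $R^{(0)}$ behaves like a rank and $R^{(1)}$ measures regularity. The picture behind this expansion is that an efficient network compresses its input to $k=R^{(0)}(f)$ dimensions and then pays about $k$ per layer to carry it forward.

The main theorem of [Jac23b] makes this picture rigorous. If $\|\theta\|^2\le kL+c_1$ and the Jacobian $Jf_\theta(x)$ has rank $k$, there are matrices $U_\ell,V_\ell$ with $k$ orthonormal columns such that

$$\sum_{\ell=1}^L\|W_\ell-U_\ell V_{\ell-1}^T\|_F^2\le c_1-2\log|Jf_\theta(x)|_+ ,$$

where $|\cdot|_+$ is the product of the non-zero singular values. A second theorem bounds the activations, and a corollary transfers the bottleneck to the representations.

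The known proof chooses $U_\ell,V_{\ell-1}$ from the singular value decomposition (SVD) of each layer separately. It then needs Horn's inequality to connect the layers to the Jacobian. We take these matrices from backpropagation, so that the connection is the chain rule itself.

### 1.1 Contributions

We prove one inequality about a single layer (Proposition 1), using only Gram–Schmidt and $\log t\le t-1$.

Summing it over all layers gives the main theorem, Theorem 6 of [Jac23b], including the bias terms that appear in its appendix version (Theorem 2 below). The proof covers every nonlinearity allowed there. It also shows that $V_\ell$ can be taken equal to $U_\ell$ up to the signs of its rows, and exactly equal for the ReLU.

Summing it over the first $m$ layers gives Theorem 7 of [Jac23b], with the same hypotheses and constant (Theorem 3 below).

We then deduce the $O(L^{-1/2})$ bottleneck in the representations (Corollary 4). Our constant there differs from the one printed in Corollary 8 of [Jac23b]. A change is necessary, as Example 5 shows.

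### 1.2 Related Works

The simplest earlier proof that we know of is in the corrected arXiv version of [Jac23b], which credits Peter Súkeník with a repair. Our theorem numbers refer to that version. We keep several of its steps: the use of $\log t\le t-1$, the trace formula for the NTK, the monotonicity of layer norms under balancedness, and the arithmetic-geometric mean bound on a Frobenius norm.

As we recall it, an earlier version of that paper aimed at the aligned form $U_\ell=V_\ell$ by following tangent spaces through the network. That form is still displayed in the proof of its Corollary 8, but the corrected argument does not relate the singular vectors of different layers.

Orthonormalizing vectors along a product of matrices is classical. It is the discrete QR method for Lyapunov exponents [BGGS80, GPL90]. Our observation is that the resulting vectors already achieve the bottleneck bound, and that the same factorization controls the NTK.

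A low rank bias at large depth was shown in [TVS23], and alignment of layers in linear networks in [JT19]. Bottleneck results are also known for convolutional networks [WJ24], leaky ResNets [JK24] and, in rank one, escape directions from the origin [BSJ25].

## 2 Setup

A network of depth $L$ and widths $n_0,\dots,n_L$ has parameters $\theta=(W_\ell,b_\ell)_{\ell=1}^L$, with $\|\theta\|^2=\sum_\ell(\|W_\ell\|_F^2+\|b_\ell\|^2)$. It computes

$$\alpha_0(x)=x,\qquad \tilde\alpha_\ell(x)=W_\ell\alpha_{\ell-1}(x)+b_\ell,\qquad \alpha_\ell(x)=\sigma(\tilde\alpha_\ell(x)),$$

and outputs $f_\theta=\tilde\alpha_L$. The nonlinearity acts entrywise, with $\sigma(t)=t$ for $t\ge0$ and $\sigma(t)=at$ for $t<0$. Here $a\in(-1,1)$, and $a=0$ is the ReLU.

A *frame* is a matrix with $k\ge1$ orthonormal columns. We write $\langle A,B\rangle=\operatorname{Tr}(A^TB)$, and $s_i(A)$ for the $i$-th largest singular value of $A$.

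### 2.1 Jacobian and NTK

Fix an input $x$. Let $D_0=I$, and let $D_\ell=\operatorname{diag}(\sigma'(\tilde\alpha_\ell(x)))$ for $1\le\ell<L$. These matrices are diagonal with entries in $[-1,1]$. Define

$$B_L=I,\qquad B_{\ell-1}=B_\ell W_\ell D_{\ell-1}.$$

By the chain rule, $B_0=Jf_\theta(x)$, and for $\ell\geq1$ the matrix $B_\ell$ is the derivative of the output with respect to $\tilde\alpha_\ell$. The trace of the NTK [JGH18] is the squared Frobenius norm of $\partial_\theta f_\theta(x)$, so

$$\operatorname{Tr}\Theta^{(L)}(x,x)=\sum_{\ell=1}^L\big(\|\alpha_{\ell-1}(x)\|^2+1\big)\|B_\ell\|_F^2. \tag{1}$$

The $+1$ comes from the biases, and all our results hold whether or not it is included. Inputs at which a pre-activation vanishes are treated in Appendix B.2.

The parameters are *balanced* if $\|W_{\ell,i\cdot}\|^2+b_{\ell,i}^2=\|W_{\ell+1,\cdot i}\|^2$ for every hidden neuron $(\ell,i)$. Summing over $i$ shows that $\|W_\ell\|_F^2$ is then non-decreasing in $\ell$.

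## 3 Orthonormalized Backpropagation

Suppose that $J=Jf_\theta(x)$ has rank $k$. Let $G_L$ be a frame spanning the image of $J$, and backpropagate it:

$$G_\ell=B_\ell^TG_L,\qquad\text{so that}\qquad G_{\ell-1}=D_{\ell-1}W_\ell^TG_\ell. \tag{2}$$

The columns of $G_0=J^TG_L$ are independent. A dependence among the columns of $G_\ell$ would pass to $G_0$ by (2), so every $G_\ell$ has independent columns. Gram–Schmidt therefore gives

$$G_\ell=U_\ell T_\ell,$$

where $U_\ell$ is a frame and $T_\ell$ is upper triangular with positive diagonal. Let $g_\ell=\det T_\ell$, the volume spanned by the columns of $G_\ell$. At the two ends of the network,

$$g_L=1,\qquad g_0=\sqrt{\det(G_L^TJJ^TG_L)}=|J|_+ , \tag{3}$$

because $G_L^TJJ^TG_L$ represents $JJ^T$ on its image.

**Proposition 1.** *For each $\ell=1,\dots,L$ there is a frame $V_{\ell-1}$, equal to $U_{\ell-1}$ up to the signs of its rows, such that*

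$$\|W_\ell-U_\ell V_{\ell-1}^T\|_F^2\le\|W_\ell\|_F^2-k+2\log\frac{g_\ell}{g_{\ell-1}}. \tag{4}$$

*For the ReLU one can take $V_{\ell-1}=U_{\ell-1}$.*

A layer that is far from a partial isometry must therefore either cost more than $k$ or shrink the backpropagated volume. The total change of volume is fixed by (3).

## 4 Bottleneck Structure in Weights and Representations

Throughout this section we write

$$\Delta=c_1-2\log|Jf_\theta(x)|_+,\qquad K=\max\{1,e^{c_1/k}\}.$$

The main theorem is the sum of (4) over all layers.

**Theorem 2.** *Suppose that $\|\theta\|^2\le kL+c_1$ and $\operatorname{Rank}Jf_\theta(x)=k$. Then the frames of Proposition 1 satisfy*

$$\sum_{\ell=1}^L\Big(\|W_\ell-U_\ell V_{\ell-1}^T\|_F^2+\|b_\ell\|^2\Big)\le\Delta .$$

*For every $p\in(0,1)$, at least $(1-p)L$ of the summands are at most $\Delta/(pL)$.*

For the ReLU this reads $W_\ell\approx U_\ell U_{\ell-1}^T$, so each layer in the bottleneck reads from the subspace to which the previous one writes.

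Taking $c_1=\|\theta\|^2-kL$ also gives $\|\theta\|^2\ge kL+2\log|Jf_\theta(x)|_+$. This yields the bound $R^{(1)}(f)\ge2\log|Jf(x)|_+$ of [Jac23b] at interior points of the domain where $\operatorname{Rank}Jf(x)=R^{(0)}(f)$.

For balanced parameters, the partial sums of (4) show that no volume $g_m$ is small. Hence no $B_m$ is small, and by (1) a bound on the NTK becomes a bound on the activations.

**Theorem 3.** *Suppose in addition that $\theta$ is balanced and $\operatorname{Tr}\Theta^{(L)}(x,x)\le cL$. Then*

$$\sum_{\ell=1}^L\|\alpha_{\ell-1}(x)\|^2\le\frac{cK}{k|Jf_\theta(x)|_+^{2/k}}\,L .$$

*For every $p\in(0,1)$, at least $(1-p)L$ of the summands are at most $cK/\big(pk|Jf_\theta(x)|_+^{2/k}\big)$.*

For a dataset $X=(x_1,\dots,x_N)$, let $\tilde\alpha_\ell(X)$ be the matrix with columns $\tilde\alpha_\ell(x_i)$.

**Corollary 4.** *Let $\theta$ be balanced with $\|\theta\|^2\le kL+c_1$, and let $Jf_\theta$ have rank $k$ at $x_1,\dots,x_N$ and at $x$, which may be one of them. Set*

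$$\gamma_i=\frac1L\operatorname{Tr}\Theta^{(L)}(x_i,x_i),\qquad M=\frac1N\sum_{i=1}^N\frac{\gamma_iK}{k|Jf_\theta(x_i)|_+^{2/k}}.$$

*For every $p\in(0,1)$, at least $(1-p)L$ layers satisfy*

$$s_{k+1}\Big(\tfrac1{\sqrt N}\tilde\alpha_\ell(X)\Big)\le\frac{\sqrt{\Delta(M+p)}}{p\sqrt L}. \tag{5}$$

Corollary 8 of [Jac23b] assumes $\frac1N\operatorname{Tr}\Theta^{(L)}(X,X)\le cL$, that is, $\frac1N\sum_i\gamma_i\le c$. Under that hypothesis

$$M\le \frac{cK}{k\min_i|Jf_\theta(x_i)|_+^{2/k}},$$

so (5) gives the announced rate $O(L^{-1/2})$.

The formula printed there has $c$ in place of each $\gamma_i$, and $\sqrt M+\sqrt p$ in place of $\sqrt{M+p}$. It follows from (5) when every $\gamma_i\le c$. It can fail when only their average is bounded (Example 5).

### 4.1 Comparison with the Earlier Proof

The proof in [Jac23b] consists of two separate arguments, each with its own tools.

| Step | [Jac23b] | This paper |
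|---|---|---|
| Choose the frames | SVD of every $W_\ell$ | Gram–Schmidt |
| Relate the layers to the Jacobian | Horn's inequality [Hor50]: $\prod_{i\le k}s_i(AB)\le\prod_{i\le k}s_i(A)s_i(B)$ | Full sum of (4) |
| Control the first $m$ layers | Schatten quasi-norm inequality: $m\sum_is_i(A_m\cdots A_1)^{2/m}\le\sum_j\lVert A_j\rVert_F^2$ | Partial sum of (4) |
| Pass to the backward derivative $B_m$ | Projections and a quotient formula for pseudo-determinants | Immediate from $G_m=B_m^TG_L$ |

The two inequalities in the middle column are quoted there without proof. Our argument neither quotes nor re-proves them, since it never considers the singular values of a weight matrix.

It also avoids a gap. The quotient formula $|BP_{\operatorname{Im}A}|_+=|BA|_+/|A|_+$ can fail when $A$ has larger rank than $BA$, for example for $A=\operatorname{diag}(1,2)$ and $B=(1\ \ 0)$. This situation occurs when a hidden layer has Jacobian rank above $k$. Our matrices $G_\ell$ always have rank exactly $k$.

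## 5 Conclusion

The bottleneck in the weights and the bound on the activations are the full and partial sums of one inequality, obtained by orthonormalizing the backward pass. Because the frames of all layers come from the same pass, the proof also aligns consecutive ReLU layers with no loss in the constant.

## A Proofs of the Bottleneck Structure

### A.1 Weights

**Proposition 1 (restated).** *For a frame $V_{\ell-1}$ equal to $U_{\ell-1}$ up to row signs, and exactly equal for the ReLU,*

$$\|W_\ell-U_\ell V_{\ell-1}^T\|_F^2\le\|W_\ell\|_F^2-k+2\log(g_\ell/g_{\ell-1}).$$

*Proof.* By (2), $U_{\ell-1}^TD_{\ell-1}W_\ell^TU_\ell=T_{\ell-1}T_\ell^{-1}$. This matrix is triangular, and its diagonal entries are positive with product $g_{\ell-1}/g_\ell$. Take the trace and apply $t\ge1+\log t$ to each entry:

$$\langle W_\ell,\,U_\ell(D_{\ell-1}U_{\ell-1})^T\rangle\ge k+\log(g_{\ell-1}/g_\ell).$$

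For the ReLU, $D_{\ell-1}$ is a projection whose image contains the columns of $G_{\ell-1}$. So $V_{\ell-1}:=D_{\ell-1}U_{\ell-1}$ equals $U_{\ell-1}$.

In general, the left side is linear in the diagonal entries of $D_{\ell-1}$, which lie in $[-1,1]$. Move each entry to an endpoint $\pm1$ without decreasing the left side. This gives a diagonal sign matrix $S$, and $V_{\ell-1}:=SU_{\ell-1}$ is a frame.

In both cases $\langle W_\ell,U_\ell V_{\ell-1}^T\rangle\ge k+\log(g_{\ell-1}/g_\ell)$. Substitute this into

$$\|W_\ell-U_\ell V_{\ell-1}^T\|_F^2=\|W_\ell\|_F^2+k-2\langle W_\ell,U_\ell V_{\ell-1}^T\rangle.\qquad\blacksquare$$

**Theorem 2 (restated).** *If $\|\theta\|^2\le kL+c_1$ and $\operatorname{Rank}Jf_\theta(x)=k$, the errors $e_\ell=\|W_\ell-U_\ell V_{\ell-1}^T\|_F^2+\|b_\ell\|^2$ sum to at most $\Delta$. At least $(1-p)L$ of them are at most $\Delta/(pL)$.*

*Proof.* Sum (4) over $\ell$ and use (3):

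$$\sum_{\ell=1}^Le_\ell\le\|\theta\|^2-kL+2\log(g_L/g_0)\le\Delta .$$

The second claim is Markov's inequality. $\blacksquare$

### A.2 Representations

**Theorem 3 (restated).** *If moreover $\theta$ is balanced and $\operatorname{Tr}\Theta^{(L)}(x,x)\le cL$, the mean of $\|\alpha_{\ell-1}(x)\|^2$ over $\ell=1,\dots,L$ is at most $cK/(k|Jf_\theta(x)|_+^{2/k})$. At least $(1-p)L$ of these terms are at most $1/p$ times that bound.*

*Proof.* Fix $1\le m\le L$. Sum (4) over $\ell\le m$ and drop the non-negative left side. Since $\|W_\ell\|_F^2$ is non-decreasing,

$$2\log\frac{g_0}{g_m}\le\sum_{\ell=1}^m\big(\|W_\ell\|_F^2-k\big)\le\frac mL\big(\|\theta\|^2-kL\big)\le\max\{0,c_1\}=k\log K .$$

The arithmetic-geometric mean inequality, applied to the squared diagonal entries of $T_m$, now gives

$$\|B_m\|_F^2\ge\|B_m^TG_L\|_F^2=\|T_m\|_F^2\ge k\,g_m^{2/k}\ge\frac kK\,|Jf_\theta(x)|_+^{2/k}.$$

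Substituting this into (1) proves the first claim. Markov's inequality proves the second. $\blacksquare$

**Corollary 4 (restated).** *If $\theta$ is balanced, $\|\theta\|^2\le kL+c_1$, and $Jf_\theta$ has rank $k$ at $x,x_1,\dots,x_N$, then at most $pL$ layers violate (5).*

*Proof.* Let $\rho_\ell$ be the left side of (5), and let $q_\ell=\frac1N\sum_i\|\alpha_{\ell-1}(x_i)\|^2$. Theorem 3, applied at each $x_i$ with $c=\gamma_i$, gives $\sum_\ell q_\ell\le ML$.

If $A'$ has rank at most $k$, then $s_{k+1}(A)\le\|A-A'\|_F$. Indeed, when $s_{k+1}(A)>0$, the kernel of $A'$ contains a unit vector in the span of the top $k+1$ right singular vectors of $A$. Apply this with $A=\tilde\alpha_\ell(X)$ and $A'=U_\ell V_{\ell-1}^T\alpha_{\ell-1}(X)$. By Cauchy–Schwarz,

$$\rho_\ell^2\le\frac1N\sum_{i=1}^N\big\|(W_\ell-U_\ell V_{\ell-1}^T)\alpha_{\ell-1}(x_i)+b_\ell\big\|^2\le e_\ell(q_\ell+1).$$

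For any set $I$ of $m>pL$ layers, Cauchy–Schwarz and Theorem 2 give

$$\frac1m\sum_{\ell\in I}\rho_\ell\le\sqrt{\Delta\Big(\frac{ML}{m^2}+\frac1m\Big)}\le\frac{\sqrt{\Delta(M+p)}}{p\sqrt L}.$$

So the layers of $I$ cannot all violate (5). $\blacksquare$

## B Technical Results

### B.1 Counterexample for the Averaged Constant

**Example 5.** *Under the hypothesis $\frac1N\sum_i\gamma_i\le c$, the right side of (5) cannot be replaced by the expression printed in Corollary 8 of [Jac23b]:*

$$\frac{\sqrt\Delta}{p\sqrt L}\left(\sqrt{\frac1N\sum_{i=1}^N\frac{cK}{k|Jf_\theta(x_i)|_+^{2/k}}}+\sqrt p\right). \tag{6}$$

*Proof.* Take the ReLU, $L=2$, $k=1$, zero biases, an integer $n\ge2$, and

$$W_1=\begin{pmatrix}1&0\\0&1\\-1/n&0\end{pmatrix},\qquad W_2=\begin{pmatrix}1&1&1/n\end{pmatrix}.$$

These parameters are balanced, and $c_1=3$ is admissible. The Jacobian has norm at least $n^{-2}$ wherever it exists, so $\Delta\le3+4\log n$ for any choice of $x$.

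Let $N=n^4$, $x_1=-n^3(1,2)$ and $x_2=-n^3(2,1)$, and choose $x_3,\dots,x_N$ in $(0,1]^2$. The Jacobian is $(-n^{-2},0)$ at the first two points and $(1,1)$ at the others. Hence

$$\frac1N\sum_i|Jf_\theta(x_i)|_+^{-2}\le\frac52.$$

By (1), the NTK trace is at most $6N+2$ at $x_1$, at most $9N+2$ at $x_2$, and at most $9$ at the other points. Its average is at most $24$, so $c=12$ is admissible. For $p=1/4$, expression (6) is therefore $O(\sqrt{\log n})$, and it would have to hold at both layers.

However, $\tilde\alpha_1(X)/\sqrt N$ contains the submatrix $-n\begin{pmatrix}1&2\\2&1\end{pmatrix}$, whose singular values are $3n$ and $n$. So $s_2(\tilde\alpha_1(X)/\sqrt N)\ge n$, which exceeds (6) for large $n$. $\blacksquare$

### B.2 Vanishing Pre-activations

Suppose that a pre-activation vanishes at $x$. If derivatives are defined by the chain rule with a convention $\sigma'(0)\in\{a,1\}$, Section 2.1 applies unchanged. It also applies to the true derivatives whenever they exist, for a suitable choice of the $D_\ell$ with diagonal entries in $\{a,1\}$.

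To see this, cover the input space by finitely many closed convex polyhedra with non-empty interior, on each of which the network is the affine map given by one choice of the $D_\ell$. Pick one that contains $x$. If $f_\theta$ is differentiable at $x$, its derivative agrees with that affine map on a spanning set of directions. Thus $Jf_\theta(x)=B_0$, which is all that Theorem 2 needs.

If $f_\theta(x)$ is differentiable in $\theta$, it is jointly differentiable in $(x,b_1,\dots,b_L)$, because $x$ enters only through $W_1x+b_1$. The same argument in these variables gives one choice of the $D_\ell$ for which $Jf_\theta(x)=B_0$ and $\partial_{b_\ell}f_\theta(x)=B_\ell$ for all $\ell$. Changing $W_\ell$ by $H$ has the same effect on the output as changing $b_\ell$ by $H\alpha_{\ell-1}(x)$, and (1) follows.
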